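# Real Spreading Codes and Widely-Linear Receivers: Thresholds for Exact Attainment of the Sum-Capacity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of real-valued spreading codes is considered for a synchronous CDMA uplink with processing gain $N$, in which $K$ users send real symbols over known complex channels to a widely-linear receiver. Complex codes can absorb the carrier phases, and their optimal design is known. Real codes cannot, and it is asked when they meet their Welch-type sum-capacity bound with equality. For $N\ge2$, equality is shown to be impossible for almost all channels if $K\le 2N+2$, and possible on a nonempty open set of channels if $K\ge 2N+3$. Large systems are then studied, with $K=O(N)$, independent uniform phases, and received powers in a fixed positive interval. Equality is achievable with probability tending to one if the strongest user stays below a fraction $1/(2N)$ of the total power by a relative margin much larger than $N^{-1/4}$. This fraction is asymptotically sharp. With equal powers, the total capacity lost with respect to complex codes tends to zero at loads below two. At loads above two, it converges in law to an exponential variable with mean below a quarter of a nat.

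## I. Introduction, motivation and summary of results

Code allocation for synchronous code-division multiple access (CDMA) is well understood when each user can point its received signature in any direction. Rupf and Massey [1] showed that, with equal powers, Welch-bound-equality sequences maximize the sum-capacity. Viswanath and Anantharam [2] solved the problem for arbitrary powers, and found that the only obstacle to a flat received spectrum is the presence of *oversized* users.

With real data symbols, a widely-linear (WL) receiver has $2N$ real dimensions at its disposal. Tulino and Verdú [3] showed that, for random codes and fading channels, this halves the number of effective interferers. Buzzi, Poor and Zappone [4] combined WL reception with non-cooperative code optimization, and showed that the theory of [2] applies with $2N$ in place of $N$.

The optimal codes of [4], however, are complex, and it is observed there that the code update leaves the real domain even when started from real codes. A complex code can undo the phase of its own channel. With a real code the phase is imposed, and each user is confined to its own $N$-dimensional subspace of $\mathbb R^{2N}$. Two users are then orthogonal only if their codes are orthogonal or their phases are exactly in quadrature. For generic phases, at most $N$ users can thus be mutually orthogonal, rather than $2N$. It is natural to ask how much of the optimal performance survives when the codes must stay real.

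This paper studies when real codes attain their sum-capacity bound exactly. The results are as follows.

- For $N\ge2$, the least number of users for which the bound is attained on a set of channels of positive measure is $2N+3$ (Theorem 1).
- The bound is attained under a deterministic condition: $N$ is large, the phases are well spread, and no user is too weak or too close to being oversized (Theorem 2).
- For independent uniform phases, bounded load and powers in a fixed positive interval, the threshold for attainment is, to first order, the oversized-user threshold of complex codes (Theorem 3). For equal powers, the limiting cost of real codes is found at every load other than two (Proposition 2).

The problem amounts to finding a real projection $\Pi$ with prescribed diagonal such that $\Pi W\Pi=0$, for a given diagonal unitary $W$. The first condition alone is settled by the Schur–Horn theorem [5]. The second alone defines the linear subspaces of an intersection of two quadrics [6] and, for complex $\Pi$, a higher-rank numerical range [7]. We know of no earlier treatment of the two together.

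Section II gives the model and the bound. Section III deals with the least number of users, and Section IV with the deterministic existence theorem. Section V contains the large system analysis, and Section VI concludes.

## II. System model and a sum-capacity bound for real codes

The chip-sampled received vector is
$$r=\sum_{k=1}^K\sqrt{p_k}\,e^{j\varphi_k}b_ks_k+\text{noise}.$$
Here $p_k>0$ is the received power, $\varphi_k$ the channel phase, $b_k$ a real zero-mean unit-variance symbol, and $s_k\in\mathbb R^N$ a unit-norm code, which may depend on all the channels. The symbols are independent. The noise is white Gaussian, with variance $\sigma^2$ per real dimension.

WL processing is linear processing of $(\Re r,\Im r)$. In these coordinates user $k$ has signature $g_k\otimes s_k$, with $g_k=\sqrt{p_k}(\cos\varphi_k,\sin\varphi_k)^T$, and the signal covariance is
$$Q=\sum_k g_kg_k^T\otimes s_ks_k^T .$$
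Let $\gamma_k$ be the signal-to-interference-plus-noise ratio (SINR) of user $k$ under WL minimum mean square error (MMSE) reception. The sum-capacity in nats, the total weighted square correlation and the total MMSE are
$$C=\tfrac12\log\det(I+Q/\sigma^2),\qquad \text{WL-TWSC}=\operatorname{tr}Q^2,$$
$$\text{TMMSE}=\sum_k\frac1{1+\gamma_k}=K-\operatorname{tr}\big[Q(Q+\sigma^2I)^{-1}\big].$$
Define
$$P=\sum_kp_k,\qquad R=\sum_kg_kg_k^T,\qquad z=\frac1P\sum_kp_ke^{2j\varphi_k},\qquad \rho=\frac{P}{2N\sigma^2}.$$
The eigenvalues of $R$ are $P(1\pm|z|)/2$.

Let $C_{\rm re}$ be the maximum of $C$ over real codes, and $C_{\rm cx}$ the maximum over complex codes. By [2], [4], if no user is oversized, i.e., if $p_{\max}=\max_kp_k\le P/(2N)$, then $C_{\rm cx}=N\log(1+\rho)$.

### A. Balanced code sets are optimal

We call a real code set *balanced* if $Q=R\otimes I_N/N$. Its optimality follows from a standard averaging argument.

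**Proposition 1.** *Every real code set satisfies*
$$C\le N\log(1+\rho)+\frac N2\log\Big(1-\frac{\rho^2|z|^2}{(1+\rho)^2}\Big),\tag{1}$$
*with equality if and only if it is balanced. A balanced set also minimizes the WL-TWSC and the TMMSE over real codes. It is a Pareto-optimal Nash equilibrium of the game in which each user chooses a real code to maximize its SINR.*

*Proof.* The average of $(I_2\otimes O)Q(I_2\otimes O)^T$ over Haar-distributed orthogonal $O$ is $R\otimes I_N/N$. The functions $-C$, WL-TWSC and TMMSE are strictly convex in $Q$ and invariant under these conjugations. Jensen's inequality gives (1), its equality case, and the two minimality claims.

Minimality of the TMMSE implies Pareto-optimality. Finally, $C-\frac12\log(1+\gamma_k)$ does not depend on $s_k$, so a maximizer of $C$ is an equilibrium. ∎

### B. Reduction to a projection with prescribed diagonal

Assume that $R$ is nonsingular. Define weights $d_k$ and angles $\theta_k$ by
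$$R^{-1/2}g_k=\sqrt{2d_k/N}\,\big(\cos\tfrac{\theta_k}2,\ \sin\tfrac{\theta_k}2\big)^T,\tag{2}$$
and put $w_k=e^{j\theta_k}$ and $W=\operatorname{diag}(w_k)$. The outer products of the vectors (2) sum to $I_2$, which means that
$$\sum_kd_k=N,\qquad\sum_kd_kw_k=0.\tag{3}$$
Inverting $R$ gives
$$d_k=\frac{Np_k}{P}\cdot\frac{1-\Re(z^*e^{2j\varphi_k})}{1-|z|^2}.\tag{4}$$

**Lemma 1.** *A balanced set exists if and only if some real $K\times K$ orthogonal projection $\Pi$ of rank $N$ satisfies*
$$\Pi W\Pi=0,\qquad \Pi_{kk}=d_k\quad\text{for all }k.\tag{5}$$
*In that case $d_k\le1/2$ for all $k$, and $K\ge2N$.*

*Proof.* Conjugate the balance condition by $R^{-1/2}\otimes I_N$. It becomes $\sum_kd_ks_ks_k^T=I_N$ and $\sum_kd_kw_ks_ks_k^T=0$. For the matrix $X$ with rows $\sqrt{d_k}s_k^T$, this reads $X^TX=I_N$ and $X^TWX=0$. The correspondence is $\Pi=XX^T$.

Under (5), the projections $\Pi$ and $W\Pi W^H$ are mutually orthogonal and have the same diagonal. Hence $2d_k\le1$, and (3) gives $K\ge2N$. ∎

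### C. Harmonic codes

Our basic example is a real harmonic frame [8]. For $n\ge1$, let
$$\mathcal A_n=\{-(n-1),-(n-3),\dots,n-1\},\qquad \nu(\theta)=n^{-1/2}(e^{ja\theta})_{a\in\mathcal A_n}.$$
A fixed unitary change of basis, from exponentials to sines and cosines, turns $\nu(\theta)$ into a real unit vector $s^{(n)}(\theta)$. For any $L\ge2n$ equally spaced angles $\theta_l$, the vectors $s_l=s^{(n)}(\theta_l)$ satisfy
$$\sum_ls_ls_l^T=\frac LnI_n,\qquad\sum_le^{j\theta_l}s_ls_l^T=0.\tag{6}$$
Indeed, the frequencies $a-a'$ and $a-a'+1$ are smaller than $L$ in modulus, and the latter are odd, hence nonzero.

Thus $K\ge2N$ equal-power users with phases $\varphi_k=\pi k/K$ admit a balanced set. The next section shows that this property survives small changes of the channels only if $K\ge2N+3$.

## III. The least number of users for generic channels

We need the following form of the smoothness of the variety of linear subspaces in an intersection of two quadrics (cf. [6]).

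**Lemma 2.** *Let $w_1^2,\dots,w_K^2$ be distinct, and let $X$ be a real $K\times N$ matrix of rank $N$ with $X^TWX=0$. If real symmetric matrices $A_1,A_2$ satisfy $(\Re W)XA_1+(\Im W)XA_2=0$, then $A_1=A_2=0$.*

*Proof.* Multiplying $W$ by a unimodular constant only rotates the pair $(A_1,A_2)$, so we may assume that $\Re W$ is invertible. The diagonal matrix $T=(\Re W)^{-1}\Im W$ has distinct entries.

Put $M=XA_2X^T$. Since $TM=-XA_1X^T$ is symmetric, $M$ commutes with $T$ and is therefore diagonal. If $M_{kk}\neq0$, the $k$-th coordinate vector lies in the range of $X$, and $X^TWX=0$ forces $w_k=0$, which is false. So $M=0$, whence $A_2=0$ and $A_1=0$. ∎

By duality, Lemma 2 says that the derivative of $X\mapsto X^TWX$ at such a point maps onto the complex symmetric matrices, a space of real dimension $N(N+1)$.

**Theorem 1.** *Let $N\ge2$. The set of channels $(g_1,\dots,g_K)\in\mathbb R^{2K}$ that admit a balanced code set has Lebesgue measure zero if $K\le2N+2$. It has nonempty interior if $K\ge2N+3$.*

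*Proof.* Consider first $K\le2N+2$. The case $K=1$ is excluded by rank. For $K\ge2$, $R$ is nonsingular almost everywhere, so by Lemma 1 we may assume $K\ge2N$.

The equality $w_k^2=w_l^2$ means that $g_k$ and $g_l$ are parallel or that $g_k^T\operatorname{adj}(R)g_l=0$. For $K\ge3$ these are nontrivial polynomial conditions. We may therefore assume that the $w_k^2$ are distinct.

Consider the triples $(\theta,\Pi,R)$ in which $\theta\in\mathbb R^K$ has distinct $w_k^2$, $\Pi$ is a rank-$N$ projection with positive diagonal and $\Pi W\Pi=0$, and $R$ is a positive definite $2\times2$ matrix. By Lemma 2 they form a manifold, possibly empty, of dimension
$$K+N(K-N)-N(N+1)+3=2K+(N-1)(K-2N-3)<2K .$$
By (2) and (5), the channels in question lie in a smooth image of this manifold. They thus form a null set.

Now let $K\ge2N+3$. The map
$$\Phi(s,g)=\sum_kg_kg_k^T\otimes(s_ks_k^T-I_N/N)$$
takes values in the tensor product of the symmetric $2\times2$ matrices and the traceless symmetric $N\times N$ matrices. By (6), it vanishes at $p_k=1$, $\varphi_k=\theta_k/2$, $s_k=s^{(N)}(\theta_k)$, where $\theta_k=2\pi k/K$. By the implicit function theorem, it suffices to show that its derivative with respect to the unit vectors $s_k$ is onto at this point.

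A linear functional that annihilates this derivative is given by traceless real symmetric matrices $A_0,A_1,A_2$ such that each $s_k$ is an eigenvector of $A(\theta_k)$, where
$$A(\theta)=A_0+A_1\cos\theta+A_2\sin\theta .$$
Pass to the exponential basis. For $a,a+2\in\mathcal A_N$, the function
$$(A(\theta)\nu(\theta))_{a+2}-e^{2j\theta}(A(\theta)\nu(\theta))_a$$
vanishes at all $K$ angles $\theta_k$. It involves only the $2N+3$ consecutive frequencies $-N,\dots,N+2$, so it vanishes identically.

Hence $A(\theta)\nu(\theta)=\mu(\theta)\nu(\theta)$ for all $\theta$, with $\mu$ real. Reading $\mu$ from the components $a=N-1$ and $a=-(N-1)$ shows that its frequencies lie in $[-1,1]$. Therefore
$$A(\theta)-\mu(\theta)I=A_0'+A_1'\cos\theta+A_2'\sin\theta,$$
with each $A_i'$ real symmetric, and this matrix annihilates $s^{(N)}(\theta)$.

Since $s^{(N)}(\theta+\pi)=\pm s^{(N)}(\theta)$, both $A_0'$ and $A_1'\cos\theta+A_2'\sin\theta$ annihilate $s^{(N)}(\theta)$. The first fact gives $A_0'=0$. Lemma 2, applied to the harmonic code on $2N+1$ equally spaced angles, gives $A_1'=A_2'=0$. So each $A_i$ is a traceless multiple of the identity, and the functional is zero. ∎

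## IV. Existence of balanced code sets for well-spread phases

Theorem 1 does not say whether the open set contains typical channels. To address this, define the discrepancy
$$\Delta=\sup_{\mathcal I}\Big|\frac1N\sum_{k:\,w_k\in\mathcal I}d_k-\frac{|\mathcal I|}{2\pi}\Big|,$$
where $\mathcal I$ ranges over the arcs of the unit circle.

**Theorem 2.** *For every $\delta>0$ there is $c>0$ with the following property. If $R$ is nonsingular, $0<\varepsilon\le1/4$, and*
$$\delta\le d_k\le\tfrac12-\varepsilon\ \text{ for all }k,\qquad\Delta\le c\,\varepsilon^2,\qquad N\ge\frac1{c\,\varepsilon^4},$$
*then a balanced code set exists.*

The proof rounds the angles to a grid and solves the rounded problem for *virtual* users with convenient weights. Mixing virtual users of equal angle gives approximately the true weights, and a contraction argument restores the true angles. A fixed-point argument then removes the remaining error in the weights. We begin with the tools for mixing and for restoring the angles. Matrix norms are spectral norms unless stated otherwise.

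### A. Users with a common angle can be mixed continuously

The next lemma is a continuous version of a case of the Schur–Horn theorem. It follows from known results on torus orbits [9], and the scaling argument we give is that of [10].

**Lemma 3.** *Let $\lambda\in\mathbb R^{K'}$ be nonnegative, with sum $T$ and at most $J$ nonzero entries. On the set $\{y:\sum_ky_k=T,\ 0<y_k<T/J\}$ there is a continuous choice of an orthogonal matrix $O(y)$ such that $O\operatorname{diag}(\lambda)O^T$ has diagonal $y$.*

*Proof.* Assume that the set is nonempty. Then $K'>J$, so $\lambda$ is not constant. Order $\lambda$ decreasingly and put $\lambda_{K'+1}=0$. For $0<i<K'$, any $i$ entries of $y$ have sum smaller than $\min(iT/J,T)$, which is at most $\lambda_1+\dots+\lambda_i$.

Fix a real $K'\times K'$ matrix $\Gamma$ with all minors nonzero, and let $\Gamma_i$ consist of its first $i$ columns. On the hyperplane $\sum_kt_k=0$, put $D_t=\operatorname{diag}(e^{t_k})$ and
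$$\Psi(t)=\sum_i(\lambda_i-\lambda_{i+1})\log\det(\Gamma_i^TD_t\Gamma_i)-y^Tt .$$
By the Cauchy–Binet formula, the $i$-th determinant is a positive combination of the terms $\exp\sum_{k\in I}t_k$ over all sets $I$ of size $i$. So $\Psi$ has positive definite Hessian on the hyperplane.

Moreover, the $i$-th logarithm equals the sum of the $i$ largest $t_k$, up to a bounded error. Summation by parts and the strict inequalities above show that $\Psi$ is coercive. Its minimizer is thus unique and, by the implicit function theorem, continuous in $y$.

Let $O$ be the Gram–Schmidt orthonormalization of $D_t^{1/2}\Gamma$. The gradient of the $i$-th logarithm is the diagonal of the projection onto the first $i$ columns of $O$. Hence $\nabla\Psi$ is the diagonal of $O\operatorname{diag}(\lambda)O^T$ minus $y$. This vector has zero sum, so it vanishes at the minimizer. ∎

### B. Small errors in the angles can be corrected exactly

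A *block* is a pair $(W_0,X_0)$, with $W_0$ diagonal unitary and $X_0$ real, such that $X_0^TX_0=I$ and $X_0^TW_0X_0=0$. Each row of $X_0$ is a virtual user, whose *weight* is the squared norm of the row. We use two kinds of blocks.

- A *harmonic block* of order $n$ has $L=2n+1$ equally spaced angles $\theta_l$, and rows $\sqrt{n/L}\,s^{(n)}(\theta_l)^T$.
- A *scalar block* has a single column $x$, which is required to satisfy $|x^TW_0^2x|\le3/4$.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $(W_0,X_0)$ be a direct sum of harmonic blocks of order $n$ and of scalar blocks, possibly padded with zero rows of $X_0$, with $N$ columns in all. Let $W'$ be complex symmetric, with $\|W'-W_0\|\le\eta\le c_0/n^2$. Then there is a real orthogonal projection $\Pi'$ of rank $N$ with*
$$\Pi'W'\Pi'=0,\qquad\|\Pi'-X_0X_0^T\|\le C_0n\eta .$$
*It can be chosen continuously in $W'$ and in the columns of the scalar blocks.*

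*Proof.* Write $\operatorname{sym}M=M+M^T$. We first construct a right inverse of $Z\mapsto\operatorname{sym}(X_0^TW_0Z)$ whose norm is $O(n)$, whatever the number of blocks.

For a fixed block-diagonal unitary $U$, the matrix $\Xi=X_0U$ has columns $\xi_a=L^{-1/2}(e^{ja\theta_l})_l$, $a\in\mathcal A_n$, in each harmonic block. It has the column $\xi_0=x$ in each scalar block. In either case put $\xi_{a\pm1}=W_0^{\pm1}\xi_a$.

In a harmonic block this defines $n+1$ orthonormal vectors. In a scalar block it defines two vectors whose Gram matrix is at least $I/4$. By pseudo-inversion, the rows $\xi_{a\pm1}^TZ$ can therefore be prescribed freely, with a complex $Z$ of norm at most twice that of the prescribed matrix.

Let $S$ be the $N\times N$ shift that, within each block, replaces row $a$ by row $a+2$ and the last row by zero. Then $S^n=0$, and $E=SS^T$ projects onto the rows that are not last. The preceding paragraph says that, for any $M$ and any $Y$ with $EY=0$, we can solve
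$$\Xi^TW_0^{-1}Z=M,\qquad\Xi^TW_0Z=SM+Y,\qquad\|Z\|\le2(\|M\|+\|Y\|).\tag{7}$$

Given complex symmetric matrices $H_+$ and $H_-$, put
$$H=H_+-\tfrac12\operatorname{sym}(SH_-),\qquad A_1=\sum_{i=0}^{n-1}(S^T)^{i+1}H(S^T)^i,\qquad A=\tfrac12(A_1-A_1^T).$$
Telescoping gives $E(SA_1-A_1S^T)=EH$. Also $\operatorname{sym}(SA)=\frac12\operatorname{sym}(SA_1-A_1S^T)$. So the symmetric matrix $V=H-\operatorname{sym}(SA)$ satisfies $EVE=0$.

Take $M=\frac12H_-+A$ and $Y=\frac12(I-E)V(I+E)$ in (7). Since $\operatorname{sym}Y=V$, we obtain
$$\operatorname{sym}(\Xi^TW_0^{\pm1}Z)=H_\pm,\qquad\|Z\|=O(n)\max\|H_\pm\| .$$
For a complex symmetric $H_0$, choose $H_+=U^TH_0U$ and $H_-=U^TH_0^*U$, where $*$ denotes entrywise conjugation. The real matrix $\mathcal R(H_0)=\Re(ZU^{-1})$ then satisfies $\operatorname{sym}(X_0^TW_0\mathcal R(H_0))=H_0$. The map $\mathcal R$ is real-linear and continuous in $X_0$. Its norm is at most $C_1n$, with $C_1$ absolute.

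Consequently, $(X_0+Z)^TW'(X_0+Z)=0$ holds for any real solution of
$$Z=-\mathcal R\big[(X_0+Z)^T(W'-W_0)(X_0+Z)+Z^TW_0Z\big].$$
Consider the ball $\|Z\|\le\varrho=8C_1n\eta$. If $c_0$ is small, then $\varrho\le1/2$, and the bracket has norm at most $4\eta+\varrho^2\le8\eta$. The right-hand side thus maps the ball into itself, with Lipschitz constant at most $C_1n(4\eta+2\varrho)\le1/2$.

The contraction principle gives a solution that is continuous in the data. Take for $\Pi'$ the projection onto the range of $X_0+Z$. ∎

### C. Proof of Theorem 2

*1) Rounding the angles.* Put $n=\lceil1/\varepsilon\rceil$, $L=2n+1$ and $\Lambda=n/L$. Then $2/\varepsilon\le L\le3/\varepsilon$ and $2<1/\Lambda\le2+\varepsilon$. For a positive integer $G_0$, let
$$G=G_0L,\qquad B=3G^2,\qquad m=N/B,\qquad\eta=2\pi(\Delta+1/B).$$
The hypotheses give
$$\frac\eta{\varepsilon^2}\le2\pi\Big(c+\frac1{12G_0^2}\Big),\qquad\frac{\varepsilon m}G\ge\frac1{81\,c\,G_0^3}.\tag{8}$$
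We choose first $G_0$ large and then $c$ small, in terms of $\delta$ only. By (8), we may thus assume that $\eta/\varepsilon^2$ is as small, and $\varepsilon m/G$ as large, as we need.

Order the users by their angles $\theta_k$, reduced to $[0,2\pi)$. For $b=1,\dots,B$, place user $k$ in *bin* $b$ if $(b-1)m<d_1+\dots+d_k\le bm$. Put $\vartheta_b=2\pi b/B$, and let $K_b$ be the number of users in bin $b$. Then $|\theta_k-\vartheta_b|\le\eta$ for $k$ in bin $b$, and
$$\Big|\sum_{k\in b}d_k-m\Big|\le\tfrac12,\qquad 2(1+2\varepsilon)m-2\le K_b\le2m/\delta .\tag{9}$$
Let $W_0$ be the diagonal matrix equal to $e^{j\vartheta_b}$ on bin $b$. Then $\|W-W_0\|\le\eta$.

*2) Blocks with adjustable weights.* Regard the bins as elements of $\mathbb Z_B$. Let $\mathcal T\subset\mathbb R^B$ be spanned by $1$, $\cos\vartheta_b$ and $\sin\vartheta_b$, and put $\chi(b,b')=1+2\cos(\vartheta_b-\vartheta_{b'})$.

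A *triangle* is a set $\tau=\{b,b+G^2,b+2G^2\}$. Its three angles are equally spaced, so for every bin $b''$,
$$\tfrac13\sum_{b'\in\tau}\chi(b'',b')\,\ell_{b'}=\ell_{b''}\qquad(\ell\in\mathcal T).\tag{10}$$
Write $b\bmod G^2=G\operatorname{row}(b)+\operatorname{col}(b)$, with both digits in $\{0,\dots,G-1\}$. Each pair of digits labels exactly one triangle. Define
$$(Ff)_b=\frac1{3G}\sum_{b':\,\operatorname{col}(b')=\operatorname{row}(b)}\chi(b,b')f_{b'} .$$
By (10), $F$ fixes constant vectors. In each entry of $F^2$ the intermediate index runs over one triangle, so (10) also gives $(F^2)_{bb'}=\chi(b,b')/B$. Hence $F^2$ is the orthogonal projection onto $\mathcal T$. Both $F$ and $F^2$ have norm at most $3$ on $\ell^\infty$.

Put $\kappa=\delta/100$ and
$$\mathcal F=\{f\in\mathcal T^\perp:\|f\|_\infty\le\kappa\}.$$
For $f\in\mathcal F$, let $t=\frac16+f+Ff$. Then $|t_b-\frac16|\le4\kappa$ and $t-Ft=f$.

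For each bin $b$ and each triangle $\tau$ with $\operatorname{col}(b)=\operatorname{row}(\tau)$, form a column with nonnegative entries and the following weights:
$$t_b\ \text{ in bin }b,\qquad\tfrac13\big(1-t_b\chi(b,b')\big)\ \text{ in each bin }b'\in\tau .$$
If $b\in\tau$, the two weights in bin $b$ are added and given to one virtual user. All three weights then equal $1/3$.

By (10), this column $x$ has unit norm and satisfies $x^TW_0x=0$. Each weight on $\tau$ is at least $1/12$, and $\sum_{b'\in\tau}e^{2j\vartheta_{b'}}=0$. Hence $|x^TW_0^2x|\le3/4$, and $x$ is a scalar block.

Take $M=\lfloor\varepsilon m/(2G)\rfloor$ copies of each such block, and put $\mu=MG$, so that $\varepsilon m/4\le\mu\le\varepsilon m/2$. These *adjustable* blocks have $B\mu$ columns in all. They place at most $4\mu$ virtual users in bin $b$, with total weight
$$\mu\big(1+t_b-(Ft)_b\big)=\mu(1+f_b).\tag{11}$$
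Each adjustable weight is at most $7/18$ at $f=0$. It moves by at most $4\kappa$ from that value as $f$ ranges over $\mathcal F$.

*3) Completing the virtual system.* Since $L$ divides $B$, the bins split into $B/L$ sets of $L$ equally spaced angles. On each set place $q=\lfloor(m-\mu)/\Lambda\rfloor$ harmonic blocks of order $n$.

The number of columns still missing is the integer $B(m-\mu-q\Lambda)\in[0,B/2)$. Supply them by scalar blocks with weights $(\frac13,\frac13,\frac13)$ on triangles, using at most two per triangle.

The number $J_b$ of virtual users in bin $b$, and their total weight $T_b$ at $f=0$, satisfy
$$J_b\le q+4\mu+2\le2(1+\varepsilon)m+2,\qquad|T_b-m|\le1 .\tag{12}$$
Since $\varepsilon m$ is large, (9) gives $J_b<K_b$. Assign the virtual users to distinct coordinates of their bins, and pad with zero rows. This gives a $K\times N$ matrix $X_0(f)$ to which Lemma 4 applies.

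Let $\lambda_i(f)\le1/2$ be the weight of row $i$. No block has two rows in the same bin. The restriction of $X_0X_0^T$ to each bin is therefore diagonal, with entries $\lambda_i(f)$.

*4) Passing to the true users.* Put $h_k=\frac12-d_k\ge\varepsilon$, and let
$$\mathcal Y=\Big\{y\in\mathbb R^K:\ \sum_{k\in b}y_k=T_b\text{ for all }b,\quad|y_k-d_k|\le50\kappa h_k\text{ for all }k\Big\}.$$
This set is compact and convex. It is nonempty, because spreading $T_b-\sum_{k\in b}d_k$ evenly over bin $b$ changes each $d_k$ by at most $2/m\le\kappa\varepsilon$.

Since $50\kappa=\delta/2\le1/4$, every $y\in\mathcal Y$ satisfies $0<y_k\le\frac12-\frac34\varepsilon$. By (12),
$$J_b\big(\tfrac12-\tfrac34\varepsilon\big)\le m-\tfrac12\varepsilon m+1<T_b .$$
So Lemma 3 applies in each bin, with the fixed weights $\lambda(0)$. It yields a continuous orthogonal matrix $O(y)$, block-diagonal over the bins, with $\sum_iO_{ki}^2\lambda_i(0)=y_k$.

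The matrix $O$ commutes with $W_0$, so $W'=O^TWO$ satisfies $\|W'-W_0\|\le\eta$. Apply Lemma 4 to $X_0(f)$ and $W'$, and put $\Pi=O\Pi'O^T$. This rank-$N$ projection is continuous in $(y,f)$ and satisfies $\Pi W\Pi=0$ exactly. Its diagonal is
$$\Pi_{kk}=y_k+\psi_k+r_k,\qquad\psi_k=\sum_iO_{ki}^2\big(\lambda_i(f)-\lambda_i(0)\big),\qquad|r_k|\le C_0n\eta .$$
To bound $\psi_k$, note that
$$\tfrac54h_k\ge\tfrac12-y_k=\sum_iO_{ki}^2\big(\tfrac12-\lambda_i(0)\big)\ge\tfrac19\sum_{i\text{ adjustable}}O_{ki}^2 .$$
Only adjustable weights depend on $f$, so $|\psi_k|\le45\kappa h_k$.

*5) Removing the error in the weights.* Let $e_k=\Pi_{kk}-d_k$ and $E_b=\sum_{k\in b}e_k$. By (9), (11) and (12),
$$E_b=\mu f_b+\zeta_b,\qquad|\zeta_b|\le2+K_bC_0n\eta .$$
Define a continuous map on $\mathcal Y\times\mathcal F$ by
$$y_k'=y_k-e_k+E_b/K_b\quad(k\in b),\qquad f'=f-(I-F^2)E/\mu .$$
The vector $y'$ has the same bin sums as $y$. Since $K_b\ge m$,
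$$|y_k'-d_k|=|E_b/K_b-\psi_k-r_k|\le45\kappa h_k+\tfrac12\kappa\varepsilon+\frac2m+2C_0n\eta .$$
Also $f'=-(I-F^2)\zeta/\mu$ lies in $\mathcal T^\perp$, and
$$\|f'\|_\infty\le\frac{32}{\varepsilon m}+\frac{32\,C_0n\eta}{\delta\varepsilon}.$$
Since $n\le2/\varepsilon$, our choice of constants in (8) makes these two bounds at most $50\kappa h_k$ and $\kappa$, respectively. The map thus sends $\mathcal Y\times\mathcal F$ into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, $e_k=E_b/K_b$ for $k\in b$, and $E\in\mathcal T$. Write $E_b=\ell(\vartheta_b)$ with $\ell(\theta)=\beta_0+\beta_1\cos(\theta-\theta_0)$. Then $\|E\|_2^2\ge B\beta_1^2/2$.

Because $\operatorname{tr}\Pi=N$ and $\operatorname{tr}(\Pi W)=0$, the diagonal of $\Pi$ satisfies the same relations (3) as $d$. Therefore
$$0=\sum_ke_k\ell(\theta_k)\ge\sum_bE_b^2-|\beta_1|\eta\sum_b|E_b|\ge(1-\sqrt2\,\eta)\|E\|_2^2 .$$
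As $\eta$ is small, $E=0$, and hence $e=0$. So $\Pi$ satisfies (5), and Lemma 1 completes the proof. ∎

## V. Large system analysis with random phases

In this section $N\to\infty$ and $K=O(N)$. The powers are deterministic and lie in a fixed interval $[p_-,p_+]\subset(0,\infty)$. The phases are independent and uniform. Let $\pi_N$ be the probability that a balanced set exists, and let
$$\varepsilon_N=1-2Np_{\max}/P$$
be the relative margin by which the strongest user avoids being oversized. We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for orders in probability.

### A. Real and complex codes have the same first-order threshold

**Theorem 3.** *Under these assumptions:*

*(a) If $N^{1/4}\varepsilon_N\to+\infty$, then $\pi_N\to1$.*

*(b) If $N^{1/2}\varepsilon_N\to-\infty$, then $\pi_N\to0$.*

*(c) If the powers are equal and $(K-2N)/\sqrt N\to t\in[0,\infty)$, then $\limsup\pi_N\le1-e^{-t^2/2}$.*

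*Proof.* We may assume $K\ge2N$. This is automatic in (a), and otherwise $\pi_N=0$ by rank. Since $\mathbb E|z|^2=\sum_kp_k^2/P^2$, we have $z=O_{\mathbb P}(N^{-1/2})$. By (2) and (4), uniformly in $k$,
$$d_k=\frac{Np_k}P\big(1+O_{\mathbb P}(N^{-1/2})\big),\qquad\theta_k=2\varphi_k+O_{\mathbb P}(N^{-1/2})\pmod{2\pi}.\tag{13}$$
In case (b), the strongest user therefore has $d_k>1/2$ with probability tending to one, and Lemma 1 applies.

For (a), recall the Dvoretzky–Kiefer–Wolfowitz inequality [11]. The empirical distribution function of $i$ independent samples deviates from the true one by more than $x$ with probability at most $2e^{-2ix^2}$. Write $p_k=\int_0^{p_+}1_{\{p_k>u\}}\,du$, and apply the inequality to each subsample $\{k:p_k>u\}$. This gives
$$\mathbb E\sup_{\mathcal I}\Big|\sum_kp_k\Big(1_{\{e^{2j\varphi_k}\in\mathcal I\}}-\frac{|\mathcal I|}{2\pi}\Big)\Big|=O(\sqrt K).$$
Together with (13), it follows that $\Delta=O_{\mathbb P}(N^{-1/2})$.

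Since $K=O(N)$, there is a fixed $\delta>0$ with $2\delta\le Np_k/P\le(1-\varepsilon_N)/2$ for all $k$. The hypotheses of Theorem 2, with $\varepsilon=\varepsilon_N/4$, thus hold with probability tending to one.

For (c), the central limit theorem shows that $K|z|^2$ converges in law to a unit-mean exponential variable. The points $e^{2j\varphi_k}$ become dense on the circle, so (4) gives
$$\max_kd_k=\frac NK\big(1+|z|+o_{\mathbb P}(N^{-1/2})\big).$$
The necessary condition $\max_kd_k\le1/2$ therefore requires $K|z|^2\le t^2/2+o_{\mathbb P}(1)$. ∎

For equal powers, $\pi_N\to1$ thus holds when $K-2N\gg N^{3/4}$, and fails when $K-2N=O(N^{1/2})$.

### B. The capacity cost of real codes

In case (a) of Theorem 3, with probability tending to one, $C_{\rm re}$ equals the right-hand side of (1). The loss of the whole cell, $C_{\rm cx}-C_{\rm re}$, is then bounded in probability, although both capacities grow linearly in $N$. For equal powers its limit is explicit.

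**Proposition 2.** *Let all powers equal $p$, with $p$ and $\sigma^2$ fixed, and let $K/N\to\alpha$.*

*(a) If $\alpha<2$, then $C_{\rm cx}-C_{\rm re}\to0$ in probability.*

*(b) If $2<\alpha<\infty$, then $C_{\rm cx}-C_{\rm re}$ converges in law to an exponential variable with mean*
$$\frac1{2\alpha}\Big(\frac{\alpha p}{\alpha p+2\sigma^2}\Big)^2<\frac14 .$$

*Proof.* In case (b), Theorem 3 and Proposition 1 give, with probability tending to one,
$$C_{\rm cx}-C_{\rm re}=-\frac N2\log\Big(1-\frac{\rho^2|z|^2}{(1+\rho)^2}\Big).$$
Since $\rho\to\alpha p/(2\sigma^2)$, the claim follows from the limit law of $K|z|^2$.

In case (a), complex codes make all users orthogonal, so $C_{\rm cx}=\frac K2\log(1+p/\sigma^2)$. Real codes do the same if $K\le N$, so assume $K>N$.

Divide the circle of the points $e^{2j\varphi_k}$ into $D=\lceil K^{3/4}\rceil$ pairs of opposite arcs of equal length. Within each pair, match as many users as possible across the two arcs. The difference between the two counts has mean zero and variance $K/D$. The expected number of unmatched users is therefore at most $\sqrt{KD}=o(N)$.

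Give one code to each matched couple and one to each unmatched user. This takes $K/2+o_{\mathbb P}(N)$ codes, so with probability tending to one they can be chosen orthonormal. A couple $(k,l)$ loses
$$-\tfrac12\log\Big(1-\frac{p^2\cos^2(\varphi_k-\varphi_l)}{(p+\sigma^2)^2}\Big)=O(D^{-2}).$$
The total loss is $O(K/D^2)$, which tends to zero. ∎

### C. A numerical illustration

The following values are evaluations of the formulas above. For $\alpha=3$ and $p/\sigma^2=10$, we have $\rho=15$, and complex codes achieve $4N$ bits per symbol interval. The limiting law of the loss due to real codes has mean $\frac16(15/16)^2\approx0.146$ nats. This is about $0.21$ bits for the whole cell.

## VI. Conclusions

For generic phases, real spreading codes cannot provide the $2N$ orthogonal channels that complex codes offer to a WL receiver. For $N\ge2$, they also need at least $2N+3$ users to meet their own sum-capacity bound. Nevertheless, in large systems with bounded load, uniform phases and powers in a fixed positive interval, they meet the bound exactly with high probability, under the same first-order condition on the powers as complex codes. The optimal code sets are then Pareto-optimal equilibria of the maximum-SINR game with real codes, and their total capacity loss is bounded in probability.

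Two questions remain open. For equal powers, the excess $K-2N$ needed for attainment with high probability has been located only between the orders $N^{1/2}$ and $N^{3/4}$. Also, the existence proof relies on Brouwer's theorem, and it does not show that a distributed code update converges to a balanced set.
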